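\documentclass[onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{condition}{Condition}

\newcommand{\diag}{\mathrm{diag}}
\newcommand{\FA}{\mathcal{F}\mathcal{A}}
\newcommand{\Ag}{A_{\mathrm{g}}}
\newcommand{\KG}{K_{\mathrm{G}}}
\newcommand{\KS}{K_{\mathrm{S}}}
\newcommand{\KLA}{K_{\mathrm{LA}}}

\begin{document}
\title{A Sharp Computational Threshold for Structured Gain Design in Discrete-Time Robust Cooperative Output Regulation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Robust cooperative output regulation of discrete-time linear multi-agent systems by a distributed internal model requires a structured control gain that stabilizes the nominal closed loop. This article locates the point at which the existence of this gain becomes hard to decide. Let $\theta$ be the spectral radius of the normalized adjacency matrix weighted by the followers' optimal local $\mathcal H_\infty$ gains. Under the standard regulation conditions, a small-gain argument shows that the gain exists, and the structured Lyapunov linear matrix inequality (LMI) is feasible, whenever $\theta<1$. We prove that deciding existence is strongly NP-hard when $\theta$ is restricted to any open interval above $1$. No bounds are imposed on the gains. The hard instances have identical first-order followers with direct feedthrough, a fixed scalar growing exosystem, and a weighted directed graph with one pinned follower. For these followers, the LMI decides existence exactly on undirected graphs and on graphs without odd directed cycles. On some other graphs, stabilizing gains exist, but each of them makes the local dynamics of some follower unstable. For the same followers with constant references, optimizing the convergence factor is NP-hard, and the LMI may yield only factors near $1$ when factors near $0$ are attainable.
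\end{abstract}

\section{Introduction}
\subsection{Literature Review}

In the robust cooperative output regulation problem (RCORP), the uncertain followers of a multi-agent system (MAS) must track a reference and reject disturbances generated by a leader, although only some of them can measure their tracking errors. The distributed internal model approach achieves this from relative outputs, with no exchange of controller states \cite{su,huangye,sarsilmaz,koru}. G\"ul and Sars{\i}lmaz \cite{source} developed the approach for discrete-time heterogeneous MASs. They reduced the RCORP to finding a structured stabilizing gain and showed by an example that the standard conditions do not guarantee one. They then gave global and agent-wise local sufficient conditions as linear matrix inequalities (LMIs), motivated by the belief that structured synthesis is NP-hard. Three questions remain: whether this particular problem is hard, where the hardness begins, and how much the LMIs give up.

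Positive results for such networks usually compare the instability of the agents with the connectivity of the graph. Small-gain conditions of this kind appear in \cite{huangye,sarsilmaz} and, for discrete time, in reference [22] of \cite{source}. For identical single-input agents with a common gain on an undirected graph, \cite{youxie} gives an exact condition.

On the negative side, Blondel and Tsitsiklis \cite{blondel} proved that decentralized stabilization is NP-hard when the gains are bounded or required to be identical. Unconstrained static output feedback stabilization was recently proved NP-hard by L\"ofberg \cite{lofberg} and strongly NP-hard by Ahmadi et al. \cite{ahmadi}; see also \cite{barkai,liu}. The reductions in \cite{lofberg,ahmadi} encode a combinatorial problem in a general plant with signed entries, and they do not produce instances of the RCORP. In the RCORP, every follower feeds back its whole local state, and the followers interact only through nonnegative weights.

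For first-order followers, the design problem is one of diagonal preconditioning of an M-matrix. In the symmetric case, optimal diagonal preconditioning has an explicit solution for bipartite patterns \cite{forsythe} and reduces to semidefinite programming in general \cite{qu}. The hardness result for M-matrices in \cite{vlassis} concerns a polytope of matrices given as input, rather than diagonal scalings of one matrix.

\subsection{Contribution}

This article answers the three questions for the control law of \cite{source}, under the standard conditions used there. The answers are stated in terms of a small-gain index $\theta$ (see Definition \ref{def:index}). If $\theta<1$, then a structured gain exists for arbitrary heterogeneous followers and the global LMI of \cite{source} is feasible (see Theorem \ref{thm:below}). This is the familiar small-gain argument, and it is included to identify the threshold.

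The main result is that the problem is intractable on every interval above this threshold. Consider identical first-order followers with direct feedthrough and the exosystem $v^+=\lambda v$, where $\lambda>1$ is any fixed rational number. For these systems, $\theta$ lies in $[0,\lambda)$. Deciding whether a structured gain exists is strongly NP-hard when $\theta$ is restricted to any open subinterval of $(1,\lambda)$ (see Theorem \ref{thm:main}). Thus, unless $\mathrm P=\mathrm{NP}$, no polynomial-time method can find a gain for all solvable instances with $\theta<1+\epsilon$, however small $\epsilon>0$ is.

For the same followers, we also examine what the global LMI gives up. It decides existence exactly if the graph is undirected or has no odd directed cycle (see Theorem \ref{thm:easy}). In general, a second sharp threshold appears at $\theta=2\lambda/(\lambda+1)$. Above it, solvable networks still exist, but every solution has unstable local dynamics and the LMI is infeasible. Example 5 of \cite{source} shows that local instability is possible, whereas here it is unavoidable. For constant references, the resulting loss in convergence speed is unbounded (see Corollary \ref{crl:rate}).

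The reduction encodes a maximum cut as a bilinear form on a box, a device that goes back to \cite{poljak,nemirovskii}. Like \cite{lofberg}, it separates subsystems by Rouch\'e's theorem. It rests on two new constructions. The first is a four-follower network with nonnegative weights whose stability confines a transfer function value to an interval (see Lemma \ref{lmm:cell}). The second is a three-follower network that tests a sign. Both have $\theta$ arbitrarily close to $1$. A separate approximation argument produces solvable networks with large $\theta$ (see Lemma \ref{lmm:chain}).

\subsection{Notation}

The spectral radius of a square matrix $X$ is $\rho(X)$, and $X$ is Schur if $\rho(X)<1$. A polynomial is Schur if its roots lie in the open unit disk. The symbols $\succ$ and $\prec$ refer to definiteness, while $>$ and $\geq$ are entrywise. For a vector $k$, let $D_k=\diag(k_i)$. A real square matrix is Metzler if its off-diagonal entries are nonnegative. We use two standard facts \cite{berman,kaszkurewicz}.
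\begin{enumerate}
\item[(F1)] If $X\geq0$ and $\rho(X)<1$, then $X^{\mathrm T}DX\prec D$ for some diagonal $D\succ0$. Consequently, $D(I-X)+(I-X)^{\mathrm T}D\succ0$.
\item[(F2)] All eigenvalues of a Metzler matrix $X$ have real part less than $r$ if, and only if, $Xx<rx$ for some $x>0$. For $X\geq 0$, these conditions are equivalent to $\rho(X)<r$.
\end{enumerate}

\section{Problem Formulation}

We adopt the setting of \cite{source}. The nominal followers and the exosystem are
\begin{align*}
x_i^+&=A_ix_i+B_iu_i+E_iv,\qquad e_i=C_ix_i+D_iu_i-Fv,\qquad i=1,\ldots,N\\
v^+&=A_0v
\end{align*}
where $x_i\in\mathbb R^{n_i}$ and $e_i\in\mathbb R^p$. The directed graph of the followers has adjacency matrix $\mathcal A=[a_{ij}]\geq0$ with zero diagonal, where $a_{ij}$ is the weight of the edge from $j$ to $i$. The edge from the leader to follower $i$ has weight $g_i\geq0$, and follower $i$ is \emph{pinned} if $g_i>0$. Put
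\[
\mathcal F=\diag\Big(\big(g_i+\textstyle\sum_j a_{ij}\big)^{-1}\Big),\qquad \mu_i=\sum_j(\FA)_{ij}e_j .
\]
Follower $i$ can measure $e_i-\mu_i$, and it applies the control law
\begin{equation}\label{eq:law}
\eta_i^+=G_{1i}\eta_i+G_{2i}(e_i-\mu_i),\qquad u_i=K_{1i}x_i+K_{2i}\eta_i .
\end{equation}
The following standard conditions are assumed throughout.

\begin{condition}\label{c:tree}
Every follower can be reached from the leader by a directed path.
\end{condition}
\begin{condition}\label{c:exo}
No eigenvalue of $A_0$ lies in the open unit disk.
\end{condition}
\begin{condition}\label{c:im}
Each pair $(G_{1i},G_{2i})$ is a direct sum of $p$ reachable single-input pairs whose characteristic polynomials equal the minimal polynomial of $A_0$.
\end{condition}
\begin{condition}\label{c:zero}
Each matrix $\left[\begin{smallmatrix}A_i-zI&B_i\\C_i&D_i\end{smallmatrix}\right]$ has full row rank at every eigenvalue $z$ of $A_0$.
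\end{condition}
\begin{condition}\label{c:stab}
Each pair $(A_i,B_i)$ is stabilizable.
\end{condition}

Condition \ref{c:tree} gives $\rho(\FA)<1$, because $\FA$ is substochastic and $I-\FA$ is nonsingular \cite[Lemma 2]{source}. Let $K_i=[K_{1i}\ \ K_{2i}]$, and let $K$ denote the structured gain formed by $K_1,\ldots,K_N$. For $v=0$, the local state $\bar x_i=[x_i^{\mathrm T}\ \eta_i^{\mathrm T}]^{\mathrm T}$ obeys $\bar x_i^+=A_{\mathrm fi}\bar x_i+B_{\mathrm fi}\mu_i$ and $e_i=C_{\mathrm fi}\bar x_i$, where
\[
A_{\mathrm fi}=\begin{bmatrix}A_i&0\\G_{2i}C_i&G_{1i}\end{bmatrix}+\begin{bmatrix}B_i\\G_{2i}D_i\end{bmatrix}K_i,\qquad
B_{\mathrm fi}=\begin{bmatrix}0\\-G_{2i}\end{bmatrix},\qquad
C_{\mathrm fi}=[C_i\ \ 0]+D_iK_i .
\]
With the states ordered follower by follower, the nominal closed-loop system matrix is
\[
\Ag=\diag(A_{\mathrm fi})+\diag(B_{\mathrm fi})(\FA\otimes I_p)\diag(C_{\mathrm fi}).
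\]
The RCORP requires that $\Ag$ be Schur and that the tracking errors converge to zero under all parameter perturbations that preserve stability. By \cite[Theorem 1]{source}, the first requirement implies the second. As in \cite{source}, define
\begin{align*}
\KG&=\{K\mid \Ag\text{ is Schur}\}\\
\KS&=\{K\mid \Ag P\Ag^{\mathrm T}\prec P\text{ for some }P=\diag(P_i)\succ0\}\\
\KLA&=\{K\mid A_{\mathrm fi}\text{ is Schur for all }i\}
\end{align*}
where $P_i$ has the size of $A_{\mathrm fi}$. The \emph{global LMI} of \cite[Lemma 6]{source} is feasible if, and only if, $\KS\neq\emptyset$. The agent-wise local LMIs of \cite{source} also produce gains in $\KS$ \cite[Corollary 3]{source}.

\begin{problem}\label{prb:main}
Given rational data that satisfy Conditions \ref{c:tree}--\ref{c:stab}, decide whether $\KG\neq\emptyset$, that is, whether some real gain in \eqref{eq:law} solves the RCORP.
\end{problem}

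A problem is \emph{strongly} NP-hard if it remains NP-hard when all numerators and denominators in the data are bounded by a polynomial in the dimensions.

\begin{definition}\label{def:index}
Let $\gamma_i$ be the infimum of $\|C_{\mathrm fi}(zI-A_{\mathrm fi})^{-1}B_{\mathrm fi}\|_\infty$ over all $K_i$ that make $A_{\mathrm fi}$ Schur. The \emph{small-gain index} of the MAS is $\theta=\rho(\diag(\gamma_i)\FA)$.
\end{definition}

Such gains $K_i$ exist under the standing conditions \cite[Section V]{source}, so every $\gamma_i$ is finite.

\section{Solvability Below the Threshold}

\begin{lemma}\label{lmm:inclusion}
The inclusion $\KS\subseteq\KG\cap\KLA$ holds.
\end{lemma}
\begin{IEEEproof}
Let $\Ag P\Ag^{\mathrm T}\prec P=\diag(P_i)$ with $P\succ 0$. Then $\Ag$ is Schur. Since $a_{ii}=0$, the $i$th diagonal block of $\Ag$ is $A_{\mathrm fi}$. The $i$th diagonal block of $\Ag P\Ag^{\mathrm T}$ is therefore $A_{\mathrm fi}P_iA_{\mathrm fi}^{\mathrm T}$ plus a positive semidefinite matrix. Hence, $A_{\mathrm fi}P_iA_{\mathrm fi}^{\mathrm T}\prec P_i$.
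\end{IEEEproof}

The next theorem is the small-gain criterion (cf. \cite{huangye,sarsilmaz}) in Lyapunov form.

\begin{theorem}\label{thm:below}
If $\theta<1$, then $\KS\neq\emptyset$.
\end{theorem}
\begin{IEEEproof}
Choose $\bar\gamma_i>\gamma_i$ such that $X=\FA\,\diag(\bar\gamma_i)$ has $\rho(X)<1$. Choose $K_i$ such that $A_{\mathrm fi}$ is Schur and the norm in Definition \ref{def:index} is less than $\bar\gamma_i$. By the bounded real lemma \cite{desouza}, there exists $Q_i\succ0$ such that
\[
(\bar x_i^+)^{\mathrm T}Q_i\bar x_i^+-\bar x_i^{\mathrm T}Q_i\bar x_i<\|\mu_i\|^2-\|e_i/\bar\gamma_i\|^2\qquad\text{for all }(\bar x_i,\mu_i)\neq0 .
\]
By (F1), there exist $\delta_i>0$ such that $\sum_i\delta_i\|\mu_i\|^2\leq\sum_i\delta_i\|e_i/\bar\gamma_i\|^2$ in the closed loop. Summing with these weights gives $\Ag^{\mathrm T}Q\Ag\prec Q$ for $Q=\diag(\delta_iQ_i)$. Equivalently, $\Ag Q^{-1}\Ag^{\mathrm T}\prec Q^{-1}$.
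\end{IEEEproof}

Once the levels $\bar\gamma_i$ are chosen, each follower obtains its gain from its own state feedback $\mathcal H_\infty$ problem.

\section{First-Order Followers}\label{sec:first}

A \emph{first-order MAS with parameter $\lambda\geq1$} is one with
\begin{equation}\label{eq:first}
A_i=B_i=0,\qquad C_i=D_i=1,\qquad A_0=G_{1i}=\lambda,\qquad G_{2i}=1
\end{equation}
for all $i$. These are the followers of \cite[Example 1]{source}, with the uncontrollable eigenvalue moved from $0.5$ to $0$. Conditions \ref{c:exo}--\ref{c:stab} hold, and only the graph remains to be specified. Except in Corollary \ref{crl:rate}, we fix $\lambda>1$ and write
\[
\alpha=\lambda-1,\qquad\beta=\lambda+1 .
\]

Let $k_i=-K_{2i}/\lambda$ and $W=I-\FA$. When all $x_i$ are listed before all $\eta_i$, the matrix $\Ag$ becomes
\begin{equation}\label{eq:triangular}
\begin{bmatrix}0&0\\W\diag(1+K_{1i})&\lambda(I-WD_k)\end{bmatrix}.
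\end{equation}
Since $WD_k$ and $D_kW$ have the same spectrum, $\rho(\Ag)=\rho(Z(k))$, where
\begin{equation}\label{eq:Z}
Z(k)=\lambda(I-D_kW)=\diag(\zeta_i)+D_kH,\qquad H=\lambda\FA,\qquad\zeta_i=\lambda(1-k_i).
\end{equation}
The eigenvalues of $A_{\mathrm fi}$ are $0$ and $\zeta_i$, so we call $\zeta_i$ the \emph{local pole} of follower $i$. The transfer function in Definition \ref{def:index} is $(\lambda-\zeta_i)/(z-\zeta_i)$. For $|\zeta_i|<1$, its norm is $(\lambda-\zeta_i)/(1-|\zeta_i|)\geq\lambda$, with equality at $\zeta_i=0$. Thus, $\gamma_i=\lambda$ and
\[
\theta=\lambda\rho(\FA)=\rho(H)<\lambda .
\]

Call a square matrix $H$ \emph{admissible} if $H\geq0$, its diagonal is zero, and $\rho(H)<\lambda$. We regard $H_{ij}$ as the weight of an edge from node $j$ to node $i$, and we define $Z(k)$ by \eqref{eq:Z} with $W=I-H/\lambda$. For $k>0$, put
\begin{equation}\label{eq:chi}
t_i(z)=\frac{z-\zeta_i}{k_i}=\lambda+\frac{z-\lambda}{k_i},\qquad
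\chi(z)=\det\big(\diag(t_i(z))-H\big)=\frac{\det(zI-Z(k))}{\prod_ik_i}.
\end{equation}
The following lemma allows us to construct matrices instead of graphs.

\begin{lemma}\label{lmm:realize}
For every admissible $H\in\mathbb R^{n\times n}$, there is a first-order MAS with $n+1$ followers, exactly one of them pinned, such that $\theta=\rho(H)$ and
\[
\rho(\Ag)=\max\{\rho(Z(k_1,\ldots,k_n)),\ |\zeta_{n+1}|\}
\]
for all gains.
\end{lemma}
\begin{IEEEproof}
First suppose that the row sums of $H$ are less than $\lambda$. For $i,j\leq n$, set $a_{ij}=H_{ij}/\lambda$, $a_{i,n+1}=1-\sum_jH_{ij}/\lambda>0$, and $g_i=0$. Give follower $n+1$ no in-neighbors among the followers, and set $g_{n+1}=1$. Then Condition \ref{c:tree} holds, $\mathcal F=I$, and $\lambda\FA$ is block triangular with diagonal blocks $H$ and $0$. Both claims follow. In general, $x=(\lambda I-H)^{-1}\mathbf 1>0$ satisfies $Hx<\lambda x$. Replacing $H$ with $D_x^{-1}HD_x$ makes the row sums less than $\lambda$ and changes $Z(k)$ only by a similarity.
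\end{IEEEproof}

Although the gains are unconstrained, stability bounds them.

\begin{lemma}\label{lmm:apriori}
Let $H\in\mathbb R^{n\times n}$ be admissible, $k\in\mathbb R^n$, and $\rho(Z(k))\leq r<\lambda$. Then
\begin{enumerate}
\item[(i)] $1-r/\lambda\leq k_i\leq2n$ for all $i$;
\item[(ii)] every real eigenvalue of every principal submatrix of $Z(k)$ is at most $r$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
The eigenvalues of $D_kW=I-Z(k)/\lambda$ have positive real parts, so $D_k$ is nonsingular. By (F1), $DW+W^{\mathrm T}D\succ0$ for some diagonal $D\succ0$. Hence, $P=DD_k^{-1}$ satisfies $P(D_kW)+(D_kW)^{\mathrm T}P\succ0$. Lyapunov's theorem gives $P\succ0$, so $k>0$ and $Z(k)$ is Metzler. For each $r'>r$, (F2) gives $x>0$ with $Z(k)x<r'x$. This inequality passes to every principal submatrix and the corresponding subvector, which proves (ii). For $1\times1$ submatrices, (ii) is the lower bound in (i). The upper bound follows from $\sum_ik_i=n-\mathrm{tr}\,Z(k)/\lambda\leq2n$.
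\end{IEEEproof}

The next lemma describes two nodes that are joined in both directions. Moving their larger eigenvalue below $m$ forces the smaller one below $-m$.

\begin{lemma}\label{lmm:pair}
Let $0<m<\lambda$ and $k_1,k_2>0$. Then $t_1t_2-m^2$ has real roots $z_-<z_+<\lambda$, both local poles lie in $(z_-,z_+)$, and
\begin{equation}\label{eq:pair}
(\lambda-m)(\lambda-z_-)\geq(\lambda+m)(\lambda-z_+).
\end{equation}
Equality holds if, and only if, $k_1=k_2$, in which case $z_\pm=\lambda-k_1(\lambda\mp m)$.
\end{lemma}
\begin{IEEEproof}
The polynomial has a positive leading coefficient and is negative at $\zeta_1$ and $\zeta_2$. Thus, its roots are real and enclose both local poles. By \eqref{eq:chi}, $x=\lambda-z_+$ and $y=\lambda-z_-$ satisfy $x+y=\lambda(k_1+k_2)$ and $xy=k_1k_2(\lambda^2-m^2)$. Therefore, $0<x<y$ and
\[
\frac{(x+y)^2}{4xy}\geq\frac{\lambda^2}{\lambda^2-m^2}
\]
with equality exactly when $k_1=k_2$. The left side increases strictly with $y/x\geq1$ and equals the right side at $y/x=(\lambda+m)/(\lambda-m)$. This proves \eqref{eq:pair} and its equality case. For $k_1=k_2$, the roots solve $t_1(z)=\pm m$.
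\end{IEEEproof}

We now identify two classes of graphs on which the global LMI decides Problem \ref{prb:main}. Part (i) is a nonsymmetric counterpart of the theorem of Forsythe and Straus \cite{forsythe}, and its proof uses the H\"older argument of Kingman \cite{kingman}.

\begin{theorem}\label{thm:easy}
For a first-order MAS with parameter $\lambda>1$, the following statements hold.
\begin{enumerate}
\item[(i)] If the graph has no directed cycle of odd length, then $\KG\neq\emptyset$, $\KS\neq\emptyset$, and $\theta<1$ are equivalent.
\item[(ii)] If $\mathcal A$ is symmetric, then $\KG=\KS$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Let $Z(k)$ be Schur. By Lemma \ref{lmm:apriori}, $k>0$.

(i) By Lemma \ref{lmm:inclusion} and Theorem \ref{thm:below}, it suffices to show that $\rho(H)<1$. We may treat each strongly connected component separately. Such a component is bipartite, so $JHJ=-H$ for some diagonal $J$ with entries $\pm1$. Then both $Z(k)$ and $-JZ(k)J$ are Metzler and Schur. By (F2), there exist $x,y>0$ with
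\[
(Hx)_i<t_i(1)x_i,\qquad(Hy)_i<-t_i(-1)y_i .
\]
For $s=\beta/(2\lambda)$, \eqref{eq:chi} gives $s\,t_i(1)+(1-s)(-t_i(-1))=1$. Let $w_i=x_i^sy_i^{1-s}$. H\"older's inequality and the weighted arithmetic-geometric mean inequality yield $(Hw)_i\leq(Hx)_i^s(Hy)_i^{1-s}<w_i$. Hence, $\rho(H)<1$.

(ii) Let $D=(\mathcal FD_k^{-1})^{1/2}$ and $X=\lambda(I-WD_k)$. Since $\mathcal F^{-1}W$ is symmetric, so is the Schur matrix $D^{-1}XD$. Thus, $XD^2X^{\mathrm T}\prec D^2$. For small $\epsilon>0$, the diagonal matrix $P=\diag(\epsilon I,D^2)$ then satisfies the Lyapunov inequality for \eqref{eq:triangular}. Hence, $K\in\KS$.
\end{IEEEproof}

\section{NP-Hardness Just Above the Threshold}\label{sec:hard}

Theorem \ref{thm:easy} points to directed graphs with odd cycles. This section shows that very weak odd cycles already make the problem hard. Let $\lambda>1$ be rational.

\subsection{A Four-Node Cell}

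Fix a rational number $b$ with $2\lambda/\sqrt{\alpha^2+\beta^2}<b<2\lambda/\beta$, and put
\[
d_*=\frac{\sqrt{4\lambda^2-\beta^2b^2}}{\alpha},\qquad Y=\frac{d_*}{b^2-d_*^2}.
\]
The bounds on $b$ are equivalent to $0<d_*<b$, so $Y>0$. For small $\xi>0$, a \emph{cell} is the admissible matrix
\[
H_{\mathrm c}=\begin{bmatrix}0&m&0&h\\m&0&0&0\\h&0&0&m\\0&0&m&0\end{bmatrix},\qquad m=1-\xi,\qquad h=2b\xi .
\]
It consists of two pairs of nodes joined by the odd cycle $1\to3\to4\to1$. Let $\Delta_1=t_1t_2-m^2$ and $\Delta_2=t_3t_4-m^2$. Expanding the determinant gives
\[
\Pi:=\det(\diag(t_i)-H_{\mathrm c})=\Delta_1\Delta_2-mh^2t_2 .
\]
The first two entries of the solution of $(\diag(t_i)-H_{\mathrm c})x=[2\xi\ 0\ 0\ 0]^{\mathrm T}$ are, in this order,
\begin{equation}\label{eq:ports}
\psi^-=\frac{2\xi t_2\Delta_2}{\Pi},\qquad\psi^+=\frac{2\xi m\Delta_2}{\Pi}.
\end{equation}
At $z=-1$, a stable cell behaves like a variable in $[-Y,Y]$ that is available with both signs.

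\begin{lemma}\label{lmm:cell}
For every $\epsilon>0$, the following statements hold for all sufficiently small $\xi>0$.
\begin{enumerate}
\item[(i)] If $k>0$ and all roots of $\Pi$ have modulus at most $1+\xi^2$, then, for all $z\in[-1-\xi^2,-1]$,
\[
\Pi(z)>0,\qquad|\psi^+(z)|\leq Y+\epsilon,\qquad|\psi^+(z)+\psi^-(z)|\leq\epsilon .
\]
\item[(ii)] For each $s\in\{-1,1\}$, there exists $k>0$ such that $\Pi$ is Schur, all local poles lie in $(-1,1)$, and
\[
|\psi^+(-1)-sY|\leq\epsilon,\qquad|\psi^-(-1)+sY|\leq\epsilon .
\]
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
(i) Suppose that the statement fails along a sequence $\xi\to0$, with corresponding gains and points $z$. We pass to subsequences without changing notation.

By Lemma \ref{lmm:apriori} (i), we may assume that the gains converge to positive limits. The limit of $\Pi$ is a product of two polynomials as in Lemma \ref{lmm:pair} with $m=1$, and its roots lie in $[-1,1]$. For each factor, \eqref{eq:pair} gives
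\[
\alpha\beta\geq\alpha(\lambda-z_-)\geq\beta(\lambda-z_+)\geq\beta\alpha .
\]
Equality holds throughout, so $z_\pm=\pm1$ and all four limiting gains equal $1$. We can therefore write
\begin{equation}\label{eq:cd}
\Delta_j(z)=\ell_j(z-1+\xi c_j)(z+1-\xi d_j),\qquad j=1,2
\end{equation}
with real $c_j$ and $d_j$, where $\ell_j\to1$, $\xi c_j\to0$, and $\xi d_j\to0$. Inequality \eqref{eq:pair} with $m=1-\xi$ and Lemma \ref{lmm:apriori} (ii) give, respectively,
\begin{equation}\label{eq:budget}
(\beta-\xi)c_j+(\alpha+\xi)d_j\leq2\lambda,\qquad c_j\geq-\xi .
\end{equation}

Both $\Pi$ and $\Delta_1\Delta_2$ converge to $(z^2-1)^2$, and their coefficients differ by $O(\xi^2)$. The sum of the two roots of $\Pi$ inside the circle $|z+1|=1$ is $(2\pi\mathrm i)^{-1}\oint z\,\Pi'/\Pi\,dz$. It thus differs by $O(\xi^2)$ from the corresponding sum $-2+\xi(d_1+d_2)$ for $\Delta_1\Delta_2$. Each root of $\Pi$ has real part at least $-1-\xi^2$. Hence,
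\begin{equation}\label{eq:trace}
d_1+d_2\geq-O(\xi).
\end{equation}
By \eqref{eq:budget}, the $d_j$ are bounded above. By \eqref{eq:trace}, they are also bounded below, and then \eqref{eq:budget} bounds the $c_j$. We may assume that $c_j\to\bar c_j$ and $d_j\to\bar d_j$, where
\[
0\leq\beta\bar c_j\leq2\lambda-\alpha\bar d_j,\qquad\bar d_1+\bar d_2\geq0 .
\]
Since $\Pi$ has a positive leading coefficient and no real root above $1+\xi^2$, we have $\Pi(1+\xi^2)\geq0$. By \eqref{eq:cd}, $\Pi(1+\xi^2)/(4\xi^2)\to\bar c_1\bar c_2-b^2$. It follows that
\[
\beta^2b^2\leq\beta^2\bar c_1\bar c_2\leq(2\lambda-\alpha\bar d_1)(2\lambda-\alpha\bar d_2)\leq(2\lambda-\alpha\bar d_1)(2\lambda+\alpha\bar d_1).
\]
Thus, $|\bar d_1|\leq d_*$, and likewise $|\bar d_2|\leq d_*$.

Uniformly for $z\in[-1-\xi^2,-1]$, we have $t_2(z)\to-1$ and $\Delta_j(z)/(2\xi)\to\bar d_j$. Consequently,
\begin{equation}\label{eq:limit}
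\frac{\Pi(z)}{4\xi^2}\to\bar d_1\bar d_2+b^2,\qquad\psi^\pm(z)\to\pm\frac{\bar d_2}{\bar d_1\bar d_2+b^2}.
\end{equation}
The first limit is at least $b^2-d_*^2>0$, so the second has modulus at most $Y$. All three conclusions eventually hold, which is a contradiction.

(ii) Choose $d_1$ and $d_2$, and set $c_j=(2\lambda-\alpha d_j)/\beta$, so that
\[
c_1,c_2>0,\quad c_1c_2>b^2,\quad d_1d_2+b^2>0,\quad\Big|\frac{d_2}{d_1d_2+b^2}-sY\Big|<\epsilon,\quad d_1+d_2>0 .
\]
This is possible. The point $(-sd,sd)$ with $d$ slightly below $d_*$ satisfies all these inequalities except the last, and a small increase of both coordinates gives the last one as well.

Assign the gain $(\beta-\xi d_j)/(\beta-\xi)$ to both nodes of pair $j$. By Lemma \ref{lmm:pair}, the roots of $\Delta_j$ are $-1+\xi d_j$ and $1-\xi c_j+O(\xi^2)$. As $\xi\to0$, locally uniformly in $w\in\mathbb C$,
\[
\frac{\Pi(1+\xi w)}{4\xi^2}\to(w+c_1)(w+c_2)-b^2,\qquad
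\frac{\Pi(-1+\xi w)}{4\xi^2}\to(w-d_1)(w-d_2)+b^2 .
\]
Both roots of the first limit have negative real parts, and both roots of the second have positive real parts. By Hurwitz's theorem, all four roots of $\Pi$ lie in the open unit disk for small $\xi$. The local poles tend to $0$, and the bounds on $\psi^\pm(-1)$ follow as in \eqref{eq:limit}.
\end{IEEEproof}

\subsection{The Reduction}

Let $\Gamma=(V,L)$ be an undirected loopless graph with at least one edge, possibly with parallel edges. Let $\nu(\Gamma)$ be the largest fraction of its edges that lie in a cut. We use the following form of the inapproximability of the maximum cut problem \cite{papadimitriou,arora,hastad}:
\begin{quote}
There exist constants $0<\nu_0<\nu_1\leq1$ such that it is NP-hard to distinguish graphs with $\nu(\Gamma)\geq\nu_1$ from graphs with $\nu(\Gamma)\leq\nu_0$.
\end{quote}

\begin{theorem}\label{thm:reduction}
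Fix a rational $\lambda>1$ and a number $\bar\theta\in(1,\lambda)$. From $\Gamma$, one can compute in polynomial time an admissible $H\in\mathbb Q^{n\times n}$ with row sums less than $\bar\theta$, and with numerators and denominators polynomially bounded in $n$, such that the following statements hold.
\begin{enumerate}
\item[(i)] If $\nu(\Gamma)\leq\nu_0$, then $\rho(Z(k))\geq1+n^{-18}$ for all $k\in\mathbb R^n$.
\item[(ii)] If $\nu(\Gamma)\geq\nu_1$, then $\rho(Z(k))\leq1-n^{-18}$ for some $k$ whose local poles all lie in $(-1,1)$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
\emph{Constants.} Choose a rational $\omega$ and positive numbers $\kappa$ and $\epsilon$ such that
\begin{equation}\label{eq:constants}
2Y^2\nu_0+2\kappa\leq\omega\leq2Y^2\nu_1-2\kappa,\qquad5Y\epsilon+3\epsilon^2\leq\kappa .
\end{equation}
Fix a rational $\xi\in(0,1)$ for which Lemma \ref{lmm:cell} holds and $1+(2b+3)\xi<\bar\theta$. In particular, $1+\xi^2<\lambda$. None of these constants depends on $\Gamma$, and neither do the constants implied by $O(\cdot)$ below. Put
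\[
n=4(|V|+|L|)+3,\qquad\tau=n^{-6},\qquad m_0=1+\tau^3 .
\]
Replacing $\Gamma$ with a fixed number of disjoint copies does not change $\nu(\Gamma)$. We may thus assume that $n$ exceeds any given constant.

\emph{Construction.} Orient the edges of $\Gamma$ arbitrarily. Take one cell for each $\sigma\in V\cup L$ and three more nodes $\mathsf a$, $\mathsf a'$, and $\mathsf o$. Add the following edges:
\begin{itemize}
\item from $\mathsf a$ to $\mathsf a'$ and from $\mathsf a'$ to $\mathsf a$, each with weight $m_0$;
\item from $\mathsf a$ to $\mathsf o$ with weight $\omega\tau^2$, and from $\mathsf o$ to $\mathsf a$ with weight $\tau^2$;
\item for each $u\in V$, from $\mathsf a$ to node $1$ of cell $u$, with weight $2\xi$;
\item for each $l=(u,u')\in L$, from node $2$ of cell $u$ and from node $1$ of cell $u'$ to node $1$ of cell $l$, each with weight $2\xi$;
\item for each $l\in L$, from node $2$ of cell $l$ to $\mathsf o$, with weight $\tau^2/|L|$.
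\end{itemize}
The entries of the resulting matrix $H$ have the required size. For large $n$, its row sums are at most $1+(2b+3)\xi<\bar\theta$, so $H$ is admissible.

Let $k>0$. The submatrix of $\diag(t_i)-H$ on the cells is block triangular, and its determinant is $\prod_\sigma\Pi_\sigma$. The cells receive input only from $\mathsf a$ and send output only to $\mathsf o$. By \eqref{eq:ports}, the Schur complement on $(\mathsf a,\mathsf a',\mathsf o)$ is
\[
\begin{bmatrix}t_{\mathsf a}&-m_0&-\tau^2\\-m_0&t_{\mathsf a'}&0\\-\tau^2\phi&0&t_{\mathsf o}\end{bmatrix},\qquad
\phi=\omega+\frac1{|L|}\sum_{l=(u,u')\in L}\psi_l^+\big(\psi_u^++\psi_{u'}^-\big).
\]
With $\Delta_0=t_{\mathsf a}t_{\mathsf a'}-m_0^2$, we obtain
\begin{equation}\label{eq:factor}
\chi=\big(t_{\mathsf o}\Delta_0-\tau^4t_{\mathsf a'}\phi\big)\prod_\sigma\Pi_\sigma .
\end{equation}
Let $z_-<z_+$ be the roots of $\Delta_0$. The pair $\{\mathsf a,\mathsf a'\}$ cannot be stable on its own because $m_0>1$. We show that the sign of $\phi$ near $-1$ decides whether the loop through $\mathsf o$ can stabilize it.

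\emph{Proof of (i).} Suppose that $\nu(\Gamma)\leq\nu_0$ and $\rho(Z(k))<m_0$. For large $n$, $m_0\leq1+\xi^2/2$. Lemma \ref{lmm:apriori} gives
\begin{equation}\label{eq:kbounds}
0<1-(1+\xi^2)/\lambda\leq k_i\leq2n .
\end{equation}

We first show that every cell satisfies the hypothesis of Lemma \ref{lmm:cell} (i). The polynomial $\chi_0=t_{\mathsf o}\Delta_0\prod_\sigma\Pi_\sigma$ has $n$ roots. Hence, some $r\in[1+\xi^2/2,\,1+\xi^2]$ differs by at least $\xi^2/(8n)$ from the modulus of each of them. On the circle $|z|=r$, \eqref{eq:chi} and \eqref{eq:kbounds} give $t_i=O(1)$. If $j$ is the degree of any one of the factors $t_{\mathsf o}$, $\Delta_0$, and $\Pi_\sigma$, then its leading coefficient is at least $(2n)^{-j}$. Its modulus on the circle is therefore at least $(\xi^2/(16n^2))^j$. It follows that $\psi_\sigma^\pm=O(n^8)$, $\phi=O(n^{16})$, and
\[
\Big|\frac{\chi}{\chi_0}-1\Big|=\frac{\tau^4|t_{\mathsf a'}\phi|}{|t_{\mathsf o}\Delta_0|}=O(\tau^4n^{22})=O(n^{-2})<1
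\]
on the circle for large $n$. All $n$ roots of $\chi$ lie inside the circle. By Rouch\'e's theorem, so do all roots of $\chi_0$. In particular, they have modulus less than $1+\xi^2$.

Now let $z\in[-1-\xi^2,-1]$. Lemma \ref{lmm:cell} (i) gives $\Pi_\sigma(z)>0$ for all $\sigma$. The convex function $|L|^{-1}\sum_{(u,u')\in L}|y_u-y_{u'}|$ attains its maximum over the box $|y_u|\leq Y+\epsilon$ at a vertex, so this maximum is $2(Y+\epsilon)\nu(\Gamma)$. Taking $y_u=\psi_u^+(z)$ and using Lemma \ref{lmm:cell} (i) and \eqref{eq:constants}, we find
\begin{equation}\label{eq:positive}
\phi(z)\geq\omega-2(Y+\epsilon)^2\nu_0-(Y+\epsilon)\epsilon\geq\kappa>0 .
\end{equation}

By Lemma \ref{lmm:apriori} (ii), $z_+<m_0$. Then \eqref{eq:pair} gives $z_-<-m_0$. Let $z_*=\min\{z_-,\zeta_{\mathsf o}\}$. This is a root of $t_{\mathsf o}\Delta_0$, and hence of $\chi_0$, so $z_*\in(-1-\xi^2,-m_0)$. Moreover, $t_{\mathsf a'}(z_*)<0$ because $z_*\leq z_-<\zeta_{\mathsf a'}$. By \eqref{eq:factor} and \eqref{eq:positive},
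\[
\chi(z_*)=-\tau^4t_{\mathsf a'}(z_*)\phi(z_*)\prod_\sigma\Pi_\sigma(z_*)>0 .
\]
Since $\chi$ has odd degree and a positive leading coefficient, it has a real root below $z_*<-m_0$. This contradicts $\rho(Z(k))<m_0$ and proves (i).

\emph{Proof of (ii).} Let the signs $s_u\in\{-1,1\}$ describe a maximum cut. For $l=(u,u')$, choose $s_l\in\{-1,1\}$ with $s_l(s_u-s_{u'})=-|s_u-s_{u'}|$. Give cell $\sigma$ the gains of Lemma \ref{lmm:cell} (ii) for the sign $s_\sigma$. By \eqref{eq:constants},
\begin{equation}\label{eq:negative}
\phi(-1)\leq\omega-2Y^2\nu_1+4Y\epsilon+2\epsilon^2\leq-\kappa .
\end{equation}
Only two gain vectors are used in the cells. Hence, $\phi$ is a convex combination of at most eight fixed proper rational functions with poles in the open unit disk. There is thus an $r_0<1$, independent of $\Gamma$, such that $\Pi_\sigma\neq0$, $\phi=O(1)$, and $\phi'=O(1)$ on $|z|\geq r_0$.

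For the remaining nodes, choose
\[
k_{\mathsf a}=k_{\mathsf a'}=\frac{\alpha+2\tau^3}{\alpha-\tau^3},\qquad k_{\mathsf o}=\frac{\beta-\tau^2}{\lambda}.
\]
Then $z_+=1-2\tau^3$, $z_-=-1+O(\tau^3)$, and $\zeta_{\mathsf o}=-1+\tau^2$. All local poles lie in $(-1,1)$ for large $n$.

It remains to show that $\rho(Z(k))\leq1-\tau^3$ once $n$ exceeds a constant. Otherwise, there is a sequence of graphs with $\nu(\Gamma)\geq\nu_1$ and $n\to\infty$, together with roots $z$ of $\chi$ such that $|z|>1-\tau^3$. Eventually $|z|>r_0$, so \eqref{eq:factor} gives
\begin{equation}\label{eq:core}
(z+1-\tau^2)(z-z_-)(z-z_+)=\tau^4k_{\mathsf o}k_{\mathsf a}^2\,t_{\mathsf a'}(z)\phi(z).
\end{equation}
The right side is $O(\tau^4(1+|z|))$. Along a subsequence, $z$ therefore converges to $1$ or to $-1$.

If $z\to1$, then \eqref{eq:core} gives $z=z_++O(\tau^4)=1-2\tau^3+O(\tau^4)$, which contradicts $|z|>1-\tau^3$.

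If $z\to-1$, write $z=-1+\tau^2w$. By \eqref{eq:negative} and the bounds on $\phi$ and $\phi'$, we may assume that $\phi(z)\to-\bar\kappa$ for some real $\bar\kappa\geq\kappa$. Dividing \eqref{eq:core} by $\tau^4(z-z_+)$ yields
\[
(w-1)(w+O(\tau))\to-\frac{\beta\bar\kappa}{2\lambda}.
\]
Thus, $w$ is bounded, and a subsequence converges to a root of $w^2-w+\beta\bar\kappa/(2\lambda)$. Both roots of this polynomial have positive real parts. Hence, $|z|^2=1-2\tau^2\,\mathrm{Re}\,w+O(\tau^4)<(1-\tau^3)^2$ eventually, which is again a contradiction. This proves (ii).
\end{IEEEproof}

\section{Solvable Networks Far Above the Threshold}\label{sec:far}

We next construct solvable networks with $\theta$ anywhere in $(1,\lambda)$. Such networks need local poles far to the left, as the following lemma shows. Define
\[
\Theta(R)=\frac{\lambda(1+R)}{\lambda+R},\qquad R\geq0 .
\]
This function increases from $1$ toward $\lambda$, and $\Theta(1)=2\lambda/(\lambda+1)$.

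\begin{lemma}\label{lmm:upper}
Let $H\geq0$ and $k>0$. If $Z(k)$ is Schur and $\zeta_i\geq-R$ for all $i$, then $\rho(H)<\Theta(R)$.
\end{lemma}
\begin{IEEEproof}
By (F2), $Z(k)x<x$ for some $x>0$. Equivalently, $(Hx)_i<t_i(1)x_i$ for all $i$. The number $t_i(1)=\lambda(1-\zeta_i)/(\lambda-\zeta_i)$ decreases in $\zeta_i<\lambda$, so it is at most $\Theta(R)$. Now apply (F2) to $H$.
\end{IEEEproof}

A \emph{chain} is a matrix $H\geq 0$ with $H_{j,j-1}=1$ for $j\geq2$ whose only other nonzero entries are among the $H_{1j}$, $j\geq2$. Every cycle of a chain passes through node $1$. Expanding the determinant shows that the characteristic polynomials $q_j$ of the leading $j\times j$ submatrices of $Z(k)$ satisfy
\[
q_1=z-\zeta_1,\qquad q_j=(z-\zeta_j)q_{j-1}-k_1\cdots k_jH_{1j}.
\]
Thus, by appending a node to a chain with positive gains, we can perform the operation
\begin{equation}\label{eq:append}
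q\mapsto(z-\zeta)q-c
\end{equation}
for any $\zeta<\lambda$ and $c\geq0$. The sign restriction on $c$ comes from the nonnegativity of the weights. We overcome it by adding many nodes, in the spirit of the nonnegative inverse eigenvalue problem \cite{boyle}. Let
\[
\mathcal D_R=\{z\in\mathbb C\mid|z+R|<R+1\}
\]
so that $\mathcal D_0$ is the open unit disk.

\begin{lemma}\label{lmm:chain}
Let $0\leq R'<R<2R'+1$, and let $q$ be a monic real polynomial with all roots in $\mathcal D_R$. Finitely many operations \eqref{eq:append}, with $-R\leq\zeta<1$ and $c\geq0$, turn $q$ into a polynomial with all roots in $\mathcal D_{R'}$.
\end{lemma}
\begin{IEEEproof}
Use the variable $w=1/(z+R)$, and put $w_0=1/(R+1)$. Since $-R\in\mathcal D_{R'}$, the complement of $\mathcal D_{R'}$ in the extended plane is mapped onto a compact set $U\subset\mathbb C$. Since $(-R,1)\subset\mathcal D_{R'}$, the set $U$ does not meet $(w_0,\infty)$.

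Let $n=\deg q$ and $Q(w)=w^nq(1/w-R)$. Then $Q(0)=1$, and $Q$ has no zero in $|w|\leq w_0$. Choose $w_0<w_1<w_2$ such that $Q$ has no zero in $|w|\leq w_2$. In the variable $w$, the operation \eqref{eq:append} on a polynomial of degree $n$ reads
\begin{equation}\label{eq:appendw}
Q\mapsto\big(1-(R+\zeta)w\big)Q-cw^{n+1}.
\end{equation}

We claim that there is a real polynomial $S$ with no zero in $U$ such that, as power series,
\begin{equation}\label{eq:series}
\frac{S(w)}{1-w/w_1}=Q(w)-\sum_{j>n}c_jw^j,\qquad c_j\geq0 .
\end{equation}
The polynomial $S_0=(1-w/w_1)Q-\delta w^{n+1}$, with $\delta>0$, has such an expansion with $c_j=\delta w_1^{n+1-j}$. By Rouch\'e's theorem, for small $\delta$ it has exactly one zero $w_*$ in $|w|\leq w_2$, and $w_*\to w_1$ as $\delta\to0$. This zero is real because $S_0$ is real. Fix $\delta$ such that $w_*>w_0$. Then
\[
S_0=(1-w/w_*)\exp G
\]
where $G$ is analytic in a neighborhood of $|w|\leq w_2$, has real Taylor coefficients, and vanishes at $0$.

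Let $\epsilon>0$. First replace $G$ with a Taylor polynomial $\tilde G$ of high degree. The function $\exp\tilde G$ is entire and has no zeros. Then replace $\exp\tilde G$ with a Taylor polynomial $T$ whose degree is so high that $T$ has no zero in the compact set $U$. The polynomial $S=(1-w/w_*)T$ has no zero in $U$. If both degrees are large enough, $S-S_0$ is divisible by $w^{n+1}$ and has modulus at most $\epsilon$ on $|w|\leq w_2$. By Cauchy's estimates, the coefficient of $w^j$ in $(S-S_0)/(1-w/w_1)$ has modulus at most
\[
\sum_{i\leq j}\epsilon\,w_2^{-i}w_1^{i-j}\leq\frac{\epsilon\,w_1^{-j}}{1-w_1/w_2}
\]
and it vanishes for $j\leq n$. For $\epsilon<\delta w_1^{n+1}(1-w_1/w_2)$, this bound is less than $\delta w_1^{n+1-j}$ for all $j$. Hence, $S$ satisfies \eqref{eq:series}, which proves the claim.

Choose $\ell\geq n$ with $\deg S\leq\ell+1$. Comparing coefficients in \eqref{eq:series} gives $c_{j+1}=c_j/w_1$ for $j\geq\ell+1$. Therefore,
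\[
S=(1-w/w_1)\Big(Q-\sum_{j=n+1}^{\ell}c_jw^j\Big)-c_{\ell+1}w^{\ell+1}.
\]
By \eqref{eq:appendw}, $S$ is obtained from $Q$ by $\ell-n$ operations with $\zeta=-R$, followed by one with $\zeta=1/w_1-R\in(-R,1)$. The resulting polynomial in $z$ is $(z+R)^{\ell+1}S(1/(z+R))$. Each of its roots equals $-R$ or corresponds to a zero of $S$, and hence lies in $\mathcal D_{R'}$.
\end{IEEEproof}

\begin{theorem}\label{thm:far}
Let $\lambda>1$, and let $\mathcal I\subseteq(1,\lambda)$ be a nonempty open interval. There exist a rational admissible $H$ with $\rho(H)\in\mathcal I$ and a vector $k$ such that $Z(k)$ is Schur. If $\mathcal I\subseteq(1,\Theta(1))$, then all local poles can be taken in $(-1,1)$.
\end{theorem}
\begin{IEEEproof}
Choose $R>0$ with $\Theta(R)\in\mathcal I$, and choose $m\in\mathcal I$ with $m<\Theta(R)$. Start with the chain of two nodes that has $H_{12}=m^2$ and $\zeta_1=\zeta_2=-R$. The eigenvalues of its matrix $Z(k)$ are $-R\pm m(\lambda+R)/\lambda$, and they lie in $\mathcal D_R$. Apply Lemma \ref{lmm:chain} repeatedly, halving the parameter of the disk until it is less than $1$, and then apply it once more with $R'=0$.

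The result is a chain with $k>0$, a Schur matrix $Z(k)$, and all local poles in $[-R,1)$. Its leading $2\times2$ submatrix and Lemma \ref{lmm:upper} give $m\leq\rho(H)<\Theta(R)$. Thus, $\rho(H)\in\mathcal I$, and $H$ is admissible. With $k$ fixed, these properties survive a small change of the positive entries of $H$ to rational values. Finally, $\mathcal I\subseteq(1,\Theta(1))$ implies $R<1$.
\end{IEEEproof}

\section{The Computational Threshold and Its Consequences}

Sections \ref{sec:hard} and \ref{sec:far} combine to give the main result.

\begin{theorem}\label{thm:main}
Fix a rational $\lambda>1$, and consider first-order MASs \eqref{eq:first} with exactly one pinned follower.
\begin{enumerate}
\item[(i)] If $\theta<1$, then $\KS$, $\KG\cap\KLA$, and $\KG$ are nonempty.
\item[(ii)] For every nonempty open interval $\mathcal I\subseteq(1,\lambda)$, Problem \ref{prb:main} restricted to $\theta\in\mathcal I$ is strongly NP-hard. It remains so under the promise that either some gain gives $\rho(\Ag)\leq1-N^{-18}$ or every gain gives $\rho(\Ag)\geq1+N^{-18}$.
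\item[(iii)] For every nonempty open interval $\mathcal I\subseteq(1,2\lambda/(\lambda+1))$, deciding whether $\KG\cap\KLA\neq\emptyset$ for $\theta\in\mathcal I$ is also strongly NP-hard.
\item[(iv)] If $\theta\geq2\lambda/(\lambda+1)$, then $\KG\cap\KLA=\KS=\emptyset$. Nevertheless, the values of $\theta$ attained by systems with $\KG\neq\emptyset$ are dense in $(1,\lambda)$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Statement (i) follows from Theorem \ref{thm:below} and Lemma \ref{lmm:inclusion}.

For (ii), fix a matrix $H_{\mathcal I}$ from Theorem \ref{thm:far}. After the diagonal similarity in the proof of Lemma \ref{lmm:realize}, it is still rational and has row sums less than $\lambda$. Let $H_\Gamma$ be the $n\times n$ matrix of Theorem \ref{thm:reduction} with $\bar\theta=\rho(H_{\mathcal I})$. Apply Lemma \ref{lmm:realize} to $\diag(H_\Gamma,H_{\mathcal I})$. The resulting MAS has $N>n$ followers, polynomially bounded numerators and denominators, and $\theta=\rho(H_{\mathcal I})\in\mathcal I$. If $\nu(\Gamma)\leq\nu_0$, every gain gives $\rho(\Ag)\geq1+n^{-18}\geq1+N^{-18}$. If $\nu(\Gamma)\geq\nu_1$, use the gains of Theorems \ref{thm:reduction} and \ref{thm:far}, and give the pinned follower the local pole $0$. The block $H_{\mathcal I}$ has a fixed stability margin, so $\rho(\Ag)\leq1-n^{-18}\leq1-N^{-18}$ for large $n$. As before, $n$ can be made large by copying $\Gamma$. This proves (ii).

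If $\mathcal I\subseteq(1,\Theta(1))$, the gains just constructed belong to $\KLA$. The same reduction thus proves (iii).

For (iv), let $K\in\KG\cap\KLA$. Lemma \ref{lmm:apriori} gives $k>0$, and Lemma \ref{lmm:upper} with $R=1$ gives $\theta<2\lambda/(\lambda+1)$. Together with Lemma \ref{lmm:inclusion}, this proves the first assertion. The second follows from Theorem \ref{thm:far} and Lemma \ref{lmm:realize}.
\end{IEEEproof}

Since $\lambda$ can be chosen arbitrarily large, we obtain the threshold for the general problem.

\begin{corollary}\label{crl:general}
The answer to Problem \ref{prb:main} is positive whenever $\theta<1$. For every nonempty open interval $\mathcal I\subseteq(1,\infty)$, Problem \ref{prb:main} restricted to $\theta\in\mathcal I$ is strongly NP-hard.
\end{corollary}
\begin{IEEEproof}
Apply Theorem \ref{thm:below} for the first statement. For the second, choose a rational $\lambda>\inf\mathcal I$ and apply Theorem \ref{thm:main} (ii) to $\mathcal I\cap(1,\lambda)$.
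\end{IEEEproof}

\begin{remark}
Whether a rational matrix is Schur can be checked in polynomial time. Hence, unless $\mathrm P=\mathrm{NP}$, for no $\epsilon>0$ does a polynomial-time method return a stabilizing gain for every solvable instance with $\theta<1+\epsilon$.
\end{remark}

For constant references, the same phenomena appear in the convergence factor $\rho(\Ag)$.

\begin{corollary}\label{crl:rate}
Consider first-order MASs with parameter $1$, that is, with $A_0=1$.
\begin{enumerate}
\item[(i)] Fix a rational $r\in(0,1)$. A gain with $\rho(\Ag)<r$ exists whenever $\rho(\FA)<r$. Deciding whether one exists is strongly NP-hard when $\rho(\FA)$ is restricted to any nonempty open subinterval of $(r,1)$.
\item[(ii)] For every $\epsilon\in(0,1)$, there is a graph on which some gain gives $\rho(\Ag)<\epsilon$, whereas every gain in $\KLA$, and hence every gain in $\KS$, gives $\rho(\Ag)\geq1-\epsilon$.
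\end{enumerate}
\end{corollary}
\begin{IEEEproof}
With $k_i=-K_{2i}$, we have $\rho(\Ag)=\rho(I-D_kW)$. This equals $\rho(Z(k))/\lambda$ for the MAS that has the same graph and parameter $\lambda$. Statement (i) thus follows from Theorem \ref{thm:below} and Theorem \ref{thm:main} (ii) with $\lambda=1/r$.

For (ii), take $\lambda>1/\epsilon$. Theorem \ref{thm:far} and Lemma \ref{lmm:realize} provide a graph with $\rho(\FA)>1-\epsilon/2$ and a gain with $\rho(I-D_kW)<1/\lambda<\epsilon$. Now let $K\in\KLA$, so that $0<k_i<2$ for all $i$, and suppose that $\rho(I-D_kW)<1-\epsilon$. By (F2), $D_kWx>\epsilon x$ for some $x>0$. Then $\FA x<(1-\epsilon/2)x$, which contradicts $\rho(\FA)>1-\epsilon/2$.
\end{IEEEproof}

\begin{remark}
The matrix $I-D_kW$ is the iteration matrix of the Jacobi method for $W$ with one relaxation weight per equation. By Corollary \ref{crl:rate} (i), optimizing these weights for a nonsymmetric M-matrix is strongly NP-hard. Also, $Z(k)$ governs the tracking errors of the agents $x_i^+=\lambda x_i+u_i$ with $e_i=x_i-v$ under the static law $u_i=-\lambda k_i(e_i-\mu_i)$. Theorem \ref{thm:main} therefore applies to scalar leader-following consensus with agent-dependent gains.
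\end{remark}

\begin{remark}
Corollary \ref{crl:general} is a worst-case statement about the control law \eqref{eq:law} under Condition \ref{c:im}. It does not cover controllers of higher order, and it does not say that every follower model is hard. For instance, if every scalar in \eqref{eq:first} except $A_0$ is multiplied by $I_2$, then the $2\times2$ gains can act as complex numbers. Friedland \cite{friedland} proved that complex diagonal scaling assigns any spectrum to a matrix whose principal minors are all nonzero. Since $W$ is such a matrix, that two-output model is solvable on every graph satisfying Condition \ref{c:tree}.
\end{remark}

\section{Conclusion}

We showed that the small-gain bound $\theta=1$ is the computational threshold for structured gain design in the discrete-time RCORP. Below it, the gain always exists and can be designed agent by agent. On every interval above it, deciding existence is strongly NP-hard, already for identical first-order followers. For these followers, stable local dynamics are ruled out from $\theta=2\lambda/(\lambda+1)$ onward, although solvable networks remain. We did not settle the single value $\theta=1$. It also remains open whether the problem is hard for strictly proper followers under \eqref{eq:law}, and whether the best convergence factor is hard to approximate to a fixed accuracy.

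\begin{thebibliography}{99}
\bibitem{source} K. M. G\"ul and S. B. Sars{\i}lmaz, ``Robust cooperative output regulation of discrete-time heterogeneous multi-agent systems,'' arXiv:2603.07783, 2026.
\bibitem{su} Y. Su, Y. Hong, and J. Huang, ``A general result on the robust cooperative output regulation for linear uncertain multi-agent systems,'' \emph{IEEE Trans. Autom. Control}, vol. 58, 2013.
\bibitem{huangye} C. Huang and X. Ye, ``Cooperative output regulation of heterogeneous multi-agent systems: An $H_\infty$ criterion,'' \emph{IEEE Trans. Autom. Control}, vol. 59, 2014.
\bibitem{sarsilmaz} S. B. Sars{\i}lmaz and T. Yucelen, ``A distributed control approach for heterogeneous linear multiagent systems,'' \emph{Int. J. Control}, vol. 94, 2021.
\bibitem{koru} A. T. Koru, S. B. Sars{\i}lmaz, T. Yucelen, and E. N. Johnson, ``Cooperative output regulation of heterogeneous multiagent systems: A global distributed control synthesis approach,'' \emph{IEEE Trans. Autom. Control}, vol. 66, 2021.
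\bibitem{youxie} K. You and L. Xie, ``Network topology and communication data rate for consensusability of discrete-time multi-agent systems,'' \emph{IEEE Trans. Autom. Control}, vol. 56, 2011.
\bibitem{blondel} V. D. Blondel and J. N. Tsitsiklis, ``NP-hardness of some linear control design problems,'' \emph{SIAM J. Control Optim.}, vol. 35, 1997.
\bibitem{lofberg} J. L\"ofberg, ``Static output-feedback stabilization is NP-hard,'' arXiv:2609.16886, 2026.
\bibitem{ahmadi} A. A. Ahmadi, A. Chaudhry, I. Narang, and Y. Tang, ``Complexity of output feedback stabilization,'' arXiv:2609.20636, 2026.
\bibitem{barkai} G. Barkai and I. Shames, ``On the NP-hardness of unconstrained static output feedback stabilization,'' arXiv:2609.38728, 2026.
\bibitem{liu} Z. Liu, ``Computational complexity of static output feedback stabilization,'' arXiv:2610.00390, 2026.
\bibitem{forsythe} G. E. Forsythe and E. G. Straus, ``On best conditioned matrices,'' \emph{Proc. Amer. Math. Soc.}, vol. 6, 1955.
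\bibitem{qu} Z. Qu, W. Gao, O. Hinder, Y. Ye, and Z. Zhou, ``Optimal diagonal preconditioning,'' arXiv:2209.00809, 2022.
\bibitem{vlassis} N. Vlassis, ``NP-hardness of polytope M-matrix testing and related problems,'' arXiv:1206.2059, 2012.
\bibitem{poljak} S. Poljak and J. Rohn, ``Checking robust nonsingularity is NP-hard,'' \emph{Math. Control Signals Syst.}, vol. 6, 1993.
\bibitem{nemirovskii} A. Nemirovskii, ``Several NP-hard problems arising in robust stability analysis,'' \emph{Math. Control Signals Syst.}, vol. 6, 1993.
\bibitem{berman} A. Berman and R. J. Plemmons, \emph{Nonnegative Matrices in the Mathematical Sciences}. SIAM, 1994.
\bibitem{kaszkurewicz} E. Kaszkurewicz and A. Bhaya, \emph{Matrix Diagonal Stability in Systems and Computation}. Birkh\"auser, 2000.
\bibitem{desouza} C. E. de Souza and L. Xie, ``On the discrete-time bounded real lemma with application in the characterization of static state feedback $H_\infty$ controllers,'' \emph{Syst. Control Lett.}, vol. 18, 1992.
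\bibitem{kingman} J. F. C. Kingman, ``A convexity property of positive matrices,'' \emph{Quart. J. Math.}, vol. 12, 1961.
\bibitem{papadimitriou} C. H. Papadimitriou and M. Yannakakis, ``Optimization, approximation, and complexity classes,'' \emph{J. Comput. Syst. Sci.}, vol. 43, 1991.
\bibitem{arora} S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy, ``Proof verification and the hardness of approximation problems,'' \emph{J. ACM}, vol. 45, 1998.
\bibitem{hastad} J. H{\aa}stad, ``Some optimal inapproximability results,'' \emph{J. ACM}, vol. 48, 2001.
\bibitem{boyle} M. Boyle and D. Handelman, ``The spectra of nonnegative matrices via symbolic dynamics,'' \emph{Ann. of Math.}, vol. 133, 1991.
\bibitem{friedland} S. Friedland, ``On inverse multiplicative eigenvalue problems for matrices,'' \emph{Linear Algebra Appl.}, vol. 12, 1975.
\end{thebibliography}

\end{document}
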